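# The Sorting Effect in Bivariate Distribution Regression; Minimax Rates and the Cost of Tail Restrictions

Claude

*Autonomous unpublished manuscript*

Bivariate distribution regression (BDR) splits the difference between the joint distributions of two groups into composition, sorting and marginal effects. Chernozhukov, Fernández-Val, Meier, van Vuuren and Vella (2025) estimate these effects at the root-$n$ rate over the whole support, assuming that the local correlation is constant in the tails and stays away from $\pm1$. We show what any estimator can achieve once these two restrictions are dropped. We keep their Gaussian tails for the marginals, and assume bounded covariates with a bounded density ratio between groups. The composition effect remains root-$n$ estimable. If the local correlation is only bounded by $r<1$, the minimax sup-norm risk for the sorting effect is $n^{-\min\{1/2,1/\lambda\}+o(1)}$, where $\lambda$ is an explicit function of $r$ and of the ratios of the groups' tail scales. When $\lambda>2$, every estimator fails to be root-$n$ consistent at some fixed law whose local correlation converges to a constant exponentially fast. With no bound on the correlation, and unless all the scale ratios coincide, the risk lies between the orders $1/\log n$ and $1/\sqrt{\log n}$, and both occur. Without covariates, we find the exact constant and characterize the marginals that escape the logarithmic rate. We also find the best exponent available to any local copula family without covariates, and show that a Fréchet mixture attains it.

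**Keywords:** Bivariate distribution regression; local Gaussian correlation; decomposition; minimax lower bound.

## 1. Introduction

Distribution regression models a conditional distribution through one binary regression per threshold (Foresi and Peracchi, 1995). Its use in decompositions rests on the inference theory of Chernozhukov, Fernández-Val and Melly (2013). Chernozhukov et al. (2025), hereafter CFMVV, extend the method to two outcomes, using the local Gaussian representation of Chernozhukov, Fernández-Val and Luo (2018), hereafter CFL. The extension adds a new term to the decomposition. This *sorting effect* is obtained by evaluating one group's local correlation at the other group's marginals. CFMVV use it to compare the intergenerational mobility of sons and daughters. Fernández-Val, van Vuuren and Vella (2023) use related models to study marriage.

The functional central limit theorem of CFMVV covers the whole support. It requires the local correlation to be constant in the tails and its coefficients to lie in a compact set. One might hope to remove both conditions, since tails carry little probability and a bounded distribution function should tolerate correlations near one. We show that in general neither can be removed. The correlation at a pair of thresholds is learned from the smallest cell of a $2\times2$ table. That cell can be almost empty in one group while the corresponding counterfactual cell is much larger.

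We obtain four main results, for bounded covariates with a bounded density ratio and the marginal tails of CFMVV.

1. If the local correlation is bounded by $r<1$, the minimax exponent for the sorting effect is $\min\{1/2,1/\lambda(r)\}$, with $\lambda(r)$ given in (5.1). The same exponent governs a single number, the contribution of sorting to the covariance of the outcomes.
2. If there is no bound and the ratios of the groups' tail scales are not all equal, the minimax rate is logarithmic.
3. Without covariates and with no bound, we have a complete classification of the exponents. The risk is asymptotic to an explicit constant times $(\log n)^{-1/2}$, unless a single odd function maps both probit indexes of one group into those of the other. In that case the exponent is determined by the Lipschitz constant of this function.
4. Without covariates, no local copula family improves on the exponent $\min\{1/2,1/\lambda(0)\}$. A Fréchet mixture achieves this exponent with covariates and with no bound on dependence.

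We also show that constancy in the tails has an unnoticed implication. It prevents the local correlation from being higher in a concordant corner than in a discordant one.

We know of no earlier lower bound for the sorting effect. Slow rates caused by poor overlap are familiar from Khan and Tamer (2010) and from the transfer exponents of Kpotufe and Martinet (2021). Here they arise even when the groups have the same covariate distribution and the group receiving the correlation has thinner tails. Deep and Deep (2026) study data scarcity in the tails for a kernel-based local Gaussian correlation, which is a different parameter. Our proofs follow the modulus of continuity approach of Donoho and Liu (1991), and our estimator is a multiscale version of that of Yatracos (1985). The parameter of the Fréchet mixture is the coefficient of Cole (1949). It is essentially the sorting measure of Liu and Lu (2006), which Naszodi and Mendonca (2023) use to construct counterfactual tables.

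Section 2 presents the model and Section 3 the functionals. Section 4 describes the estimator and Section 5 gives the rates. Section 6 illustrates them and Section 7 concludes. Proofs are in the Appendix.

## 2. Bivariate Distribution Regression

There are two groups, $d\in\{0,1\}$. The covariates take values in a compact set $\mathcal X\subset\mathbb R^{d_x}$ and have first component one. For all $(y,w)\in\mathbb R^2$ and $x\in\mathcal X$, the BDR model specifies
$$
F^d_{Y,W\mid X}(y,w\mid x)=\Phi_2(z^d;\rho^d),\qquad z^d=(a^d,b^d):=(x'\mu^d_y,\,x'\nu^d_w),\qquad \rho^d:=\tanh(x'\delta^d_{yw}). \tag{2.1}
$$
Here $\Phi_2(\cdot\,;\rho)$ is the standard bivariate normal distribution function, and all coefficients are finite. Without covariates, every law that gives positive probability to all quadrants has this form (CFL, Lemma 2.1).

Following Chernozhukov et al. (2024), CFMVV give the marginals Gaussian tails. That is, for some $K>0$, positive slopes $\alpha$, and $\sigma,\tau\in\{-1,1\}$,
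$$
\mu^d_y=\mu^d_{\sigma K}+\alpha^d_{Y\sigma}(y-\sigma K)e_1\ \text{ if }\sigma y\ge K,\qquad
\nu^d_w=\nu^d_{\tau K}+\alpha^d_{W\tau}(w-\tau K)e_1\ \text{ if }\tau w\ge K, \tag{2.2}
$$
where $e_1$ is the first unit vector. The four *scale ratios*
$$
\kappa_{Y\sigma}:=\alpha^0_{Y\sigma}/\alpha^1_{Y\sigma},\qquad \kappa_{W\tau}:=\alpha^0_{W\tau}/\alpha^1_{W\tau}
$$
are the tail standard deviations in group 1 relative to group 0.

CFMVV also take $\delta^d_{yw}$ to be constant on each *corner* $\{\sigma y\ge K,\ \tau w\ge K\}$. This determines the order of the four constants in part.

**Proposition 2.1 (Constant Corners).** *Suppose that (2.1) holds with continuous marginals. If, for some $d$ and $x$, the local correlation equals a constant $\rho_{\sigma\tau}$ on each corner, then*
$$
\max\{\rho_{--},\rho_{++}\}\le\min\{\rho_{-+},\rho_{+-}\}.
$$

The restriction therefore excludes dependence that is strongest among the jointly poor or the jointly rich. This gives a substantive reason to ask what happens without it. The proof is close to the argument on crossing lines in Section 2.3 of CFL.

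## 3. Functionals of Interest

Define the counterfactuals
$$
F^{jklm}(y,w):=\int\Phi_2\big(x'\mu^j_y,x'\nu^k_w;\tanh(x'\delta^l_{yw})\big)\,dF^m_X(x).
$$
The composition, sorting and marginal effects are, respectively,
$$
F^{1111}-F^{1110},\qquad S:=F^{1110}-F^{1100},\qquad F^{1100}-F^{0000}.
$$
We also consider $\bar S:=\iint S(y,w)\,dy\,dw$. By Hoeffding's covariance identity, $\bar S$ is the contribution of sorting to the covariance of $Y$ and $W$. For log earnings, this covariance is the numerator of the intergenerational elasticity.

Fix a *design*, meaning the covariate laws and the marginal coefficients of both groups. For $0<r\le1$, let $\mathcal P(r)$ be the set of pairs of BDR laws with this design and $|\rho^0|\le r$ everywhere. The case $r=1$ imposes no bound. The minimax risk is
$$
\mathcal R_n(r):=\inf_{\hat S}\ \sup_{P\in\mathcal P(r)}\mathrm E_P\|\hat S-S\|,
$$
where $\|\cdot\|$ is the supremum over $\mathbb R^2$. Our lower bounds thus apply even to estimators that know the design.

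## 4. Estimation

For $\vartheta=(\mu,\nu,\delta)\in\mathbb R^{3d_x}$ and $c\in\{0,1\}^2$, let $p_c(x,\vartheta)$ be the probability that the model assigns to $(1\{Y\le y\},1\{W\le w\})=c$. Let $I^{yw}_c$ be the indicator of this event, and let $\mathbb E^d_n$ be the sample mean in group $d$. Let $\mathcal A$ be the collection of all sets
$$
\{x:p_c(x,\vartheta_1)<p_c(x,\vartheta_2)\le s\}.
$$
Put $J:=\lceil\log_2n\rceil$, $s_j:=2^{-j}$ and $\omega_j:=(j+1)^3\sqrt{s_j/n}$. Write $[\rho]_r$ for the point of $[-r,r]$ nearest to $\rho$.

**Algorithm 1 (Multiscale Minimum Distance Estimator).**

1. For each $d$ and $(y,w)$, choose $\hat\vartheta^d_{yw}$ at which
$$
M^d_{yw}(\vartheta):=\max_{c,\ 0\le j\le J}\ \sup_{A\in\mathcal A}\ \omega_j^{-1}\Big|\mathbb E^d_n\big[(I^{yw}_c-p_c(X,\vartheta))\,1\{X\in A,\ p_c(X,\vartheta)\le s_j\}\big]\Big|
$$
is within one of its infimum.
2. Estimate $F^{jklm}$ by plugging in these coefficients and the empirical covariate law of group $m$. In $F^{1100}$, replace $\hat\rho^0$ by $[\hat\rho^0]_r$.
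3. Set $\hat S:=\hat F^{1110}-\hat F^{1100}$.

The algorithm uses neither the design nor any tail restriction. Its purpose is to establish attainable rates, and we make no claim about its computational cost.

## 5. Asymptotic Theory

**Assumption 5.1 (Model and Sampling).** We observe two independent random samples of size $n$, one from each group. Model (2.1) holds with continuous conditional marginals. The law $F^0_X$ has a bounded density with respect to $F^1_X$.

**Assumption 5.2 (Marginal Tails).** Restriction (2.2) holds.

Constants $c,C>0$ do not depend on $n$ or on $P\in\mathcal P(r)$. For $z=(a,b)$, write
$$
|z|:=\max\{|a|,|b|\},\qquad Q(z,\rho):=\frac{a^2-2\rho ab+b^2}{1-\rho^2}.
$$
For $2\times2$ probability tables $p,\tilde p$ and $0<\gamma\le1$, define
$$
\Delta_\gamma(p,\tilde p):=\sum_c|p_c^\gamma-\tilde p_c^\gamma|.
$$
Let $\Delta^d_\gamma$ be this distance between the true and fitted tables of group $d$ at $(y,w,X)$.

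**Lemma 5.1 (Estimation of the Tables).** *Suppose that Assumption 5.1 holds and $|\rho^0|\le r$.*

*(i) $\mathrm E\sup_{y,w}\mathbb E^d_n\Delta^d_\gamma$ is at most $Cn^{-1/2}$ if $\gamma>1/2$, and at most $Cn^{-\gamma}\log^4n$ if $\gamma\le1/2$.*

*(ii) The estimators of $F^{1111}$, $F^{1110}$ and $F^{0000}$ have expected sup-norm error at most $Cn^{-1/2}$, and*
$$
\mathrm E\|\hat S-S\|\le Cn^{-1/2}+\mathrm E\sup_{y,w}\mathbb E^0_n\big|\Phi_2(z^1;[\hat\rho^0]_r)-\Phi_2(z^1;\rho^0)\big|.
$$

Hence the composition effect is always root-$n$ estimable, and so is the sum of the sorting and marginal effects. Every slower rate below applies to the marginal effect as well as to $S$.

The next inequality converts errors in the table of group 0 into errors in the counterfactual. It allows the marginals of the table to be misestimated.

**Lemma 5.2 (Transfer Inequality).** *Let $0<r\le1$, $\ell\ge1$, $B\ge0$ and $0<\gamma<1/\ell$. Suppose that $z^0,z^1\in\mathbb R^2$ satisfy*
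$$
|z^0|^2\le\ell|z^1|^2+B\qquad\text{and}\qquad Q(z^0,t)\le\ell\,Q(z^1,t)+B\ \text{ for all }|t|<r.
$$
*Let $p$ and $\tilde p$ be the Gaussian tables with parameters $(z^0,\rho)$ and $(\tilde z,\tilde\rho)$, where $\tilde z\in\mathbb R^2$ and $\rho,\tilde\rho\in(-1,1)$ are arbitrary. Then*
$$
\big|\Phi_2(z^1;[\tilde\rho]_r)-\Phi_2(z^1;[\rho]_r)\big|\le C(\ell,B,\gamma)\,\Delta_\gamma(p,\tilde p).
$$

### 5.1. Removing the Tail Restriction

For $0\le r<1$, define
$$
\lambda(r):=\max_{\sigma,\tau}\left(\frac{|\kappa_{Y\sigma}-\kappa_{W\tau}|}{2\sqrt{1-r^2}}+\sqrt{\kappa_{Y\sigma}\kappa_{W\tau}+\frac{(\kappa_{Y\sigma}-\kappa_{W\tau})^2}{4(1-r^2)}}\ \right)^{2}. \tag{5.1}
$$
In particular, $\lambda(0)=\bar\kappa^2$, where $\bar\kappa$ is the largest scale ratio.

**Theorem 5.1 (Bounded Local Correlation).** *Suppose that Assumptions 5.1 and 5.2 hold and $0<r<1$.*

*(i) We have*
$$
\mathcal R_n(r)=n^{-\min\{1/2,\,1/\lambda(r)\}+o(1)},
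$$
*and $\mathcal R_n(r)\asymp n^{-1/2}$ if $\lambda(r)<2$. Algorithm 1 attains these rates.*

*(ii) For every $\beta>1/\lambda(r)$ and every sequence of estimators $\hat S_n$, there is a fixed $P\in\mathcal P(r)$ with*
$$
\limsup_{n\to\infty}P\big(\|\hat S_n-S\|\ge n^{-\beta}\big)\ge1/2.
$$
*Under $P$, the local correlation of group 0 is smooth, does not depend on $x$, and is within $Ce^{-c|(y,w)|}$ of a constant.*

When $\lambda(r)>2$, part (ii) shows that no estimator can satisfy the conclusion of Corollary 5.1 of CFMVV if "constant in the tails" is weakened to "exponentially close to constant". The phenomenon is not specific to the sup norm.

**Corollary 5.1 (Sorting Component of the Covariance).** *Under the conditions of Theorem 5.1, the minimax absolute error for $\bar S$ is $n^{-\min\{1/2,1/\lambda(r)\}+o(1)}$. Part (ii) also holds for $\bar S$.*

### 5.2. Removing Compactness

If the scale ratios are not all equal, then $\lambda(r)\to\infty$ as $r\to1$. The next result gives the rate at the limit.

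**Theorem 5.2 (Unrestricted Local Correlation).** *Suppose that Assumptions 5.1 and 5.2 hold and the four scale ratios are not all equal. Then, for large $n$,*
$$
c/\log n\le\mathcal R_n(1)\le C/\sqrt{\log n}.
$$

*(i) If $F^0_X$ has an atom, then $\mathcal R_n(1)\asymp1/\sqrt{\log n}$.*

*(ii) If, under $F^0_X$, both $X'(\mu^1_y-\nu^1_w)$ and $X'(\mu^1_y+\nu^1_w)$ have densities bounded uniformly in $(y,w)$, then $\mathcal R_n(1)\asymp1/\log n$.*

*Algorithm 1 attains the upper bounds.*

**Comment 5.1.** The lower bounds in Theorem 5.2 use laws whose $\delta^0_{yw}$ is constant outside a fixed compact set and has norm at most $\frac12\log\log n+C$. Thus, even with the tail restrictions in force, a parameter space growing this slowly rules out every polynomial rate. In the lower bounds of Theorems 5.1 and 5.2, the counterfactual $F^{1100}$ is a proper distribution function.

Without covariates we can treat more general marginals and find the constant. Suppose that the marginal distribution functions are strictly increasing. Define $h_Y$ and $h_W$ by $\mu^0_y=h_Y(\mu^1_y)$ and $\nu^0_w=h_W(\nu^1_w)$, and put
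$$
\Gamma:=\sup_{s\in\mathbb R}\ e^{-s^2/2}\max\big\{|h_Y(s)-h_W(s)|,\ |h_Y(s)+h_W(-s)|\big\}.
$$

**Theorem 5.3 (Classification without Covariates).** *Suppose that Assumption 5.1 holds with $X=1$, the marginals are strictly increasing, and $|h_Y(s)|+|h_W(s)|\le C(1+|s|)$.*

*(i) If $\Gamma>0$, then*
$$
\mathcal R_n(1)=(1+o(1))\,\frac{\Gamma}{4\pi\sqrt{2\log n}}.
$$

*(ii) If $\Gamma=0$, then $h_Y=h_W$ is an odd function. Let $L\in(0,\infty]$ be its Lipschitz constant. Then $\mathcal R_n(1)=n^{-\min\{1/2,\,1/L^2\}+o(1)}$, and $\mathcal R_n(1)\asymp n^{-1/2}$ if $L<\sqrt2$.*

The estimator that attains the constant in (i) uses the marginals. Algorithm 1 attains the order in (i) and the rates in (ii) without them.

### 5.3. Other Local Families

A *local family* is a collection of copulas $\{\Psi_t:|t|<1\}$ such that, for each $(u,v)\in(0,1)^2$, the map $t\mapsto\Psi_t(u,v)$ is an increasing bijection onto the open interval between the Fréchet bounds. Replacing $\Phi_2(a,b;\rho)$ by $\Psi_\rho(\Phi(a),\Phi(b))$ throughout gives a new model and a new sorting effect. Let $\mathcal R^\Psi_n$ be the minimax risk for this effect, with no bound on the local parameter. The *Fréchet mixture* is
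$$
\Psi_t(u,v)=(1-|t|)\,uv+t_+\min\{u,v\}+t_-\max\{u+v-1,0\},
$$
where $t_+$ and $t_-$ are the positive and negative parts of $t$.

**Theorem 5.4 (Best Local Family).** *Suppose that Assumptions 5.1 and 5.2 hold for the model based on $\Psi$.*

*(i) If $X=1$, then $\mathcal R^\Psi_n\ge n^{-\min\{1/2,\,1/\bar\kappa^2\}-o(1)}$ for every local family.*

*(ii) For the Fréchet mixture, with or without covariates, $\mathcal R^\Psi_n\le n^{-\min\{1/2,\,1/\bar\kappa^2\}+o(1)}$. Moreover, $\mathcal R^\Psi_n\le Cn^{-1/2}$ if $\bar\kappa^2<2$.*

Thus, without covariates, the loss of precision due to $\lambda(0)=\bar\kappa^2$ is common to all local families. The increase from $\lambda(0)$ to $\lambda(r)$, and the logarithmic rates, come from measuring sorting by a Gaussian correlation.

## 6. Numerical Illustration

Let $W$ be fathers' log earnings, with the same tail scales in both groups. Let $Y$ be children's log earnings, with scale ratio $\kappa$ in both tails. Table 1 evaluates the exponents.

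**Table 1.** Exponent of $n^{-1}$ in the risk for the sorting effect.

| $\kappa$ | Gaussian, $r=0.3$ | Gaussian, $r=0.6$ | Gaussian, $r=0.9$ | Gaussian, no bound | Fréchet, no bound |
|---|---|---|---|---|---|
| 0.50 | 0.50 | 0.50 | 0.45 | 0 | 0.50 |
| 1.25 | 0.50 | 0.50 | 0.48 | 0 | 0.50 |
| 1.50 | 0.44 | 0.40 | 0.27 | 0 | 0.44 |
| 2.00 | 0.24 | 0.21 | 0.11 | 0 | 0.25 |

The first row shows that the root-$n$ rate can be lost even when group 1 is less dispersed than group 0.

As a second example, take normal marginals without covariates and with equal variances across groups. Let the means differ by $m_Y$ and $m_W$ standard deviations, not both zero. Then $\lambda(r)=1$, so the rate is root-$n$ for every $r<1$. However,
$$
\mathcal R_n(1)\sim\frac{|m_Y|+|m_W|}{4\pi\sqrt{2\log n}}.
$$

The lower bound in Theorem 5.1 comes from thresholds that move into the tails. It does not affect a transition matrix on a fixed grid with correlations bounded away from $\pm1$. The lower bounds in Theorems 5.2 and 5.3 come from thresholds in a bounded set.

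## 7. Conclusion

The restrictions on the local correlation in BDR determine the attainable rate for the sorting effect. With Gaussian marginal tails and correlation bounded by $r<1$, constancy in the tails is unnecessary for a root-$n$ rate when $\lambda(r)<2$. It cannot be dropped when $\lambda(r)>2$. Removing the bound leads to logarithmic rates whenever the scale ratios differ. We have not determined the $n^{o(1)}$ factors, or the rate at $r=1$ with covariates when all four scale ratios coincide. We have also not derived a limit distribution for Algorithm 1.

## Appendix A. Proofs

### A.1. Notation and Auxiliary Results

The density of $\Phi_2(\cdot\,;\rho)$ is $\phi_2(z;\rho)=e^{-Q(z,\rho)/2}/(2\pi\sqrt{1-\rho^2})$, and
$$
Q(z,\rho)=a^2+\frac{(b-\rho a)^2}{1-\rho^2}=\frac{(a-b)^2}{2(1-\rho)}+\frac{(a+b)^2}{2(1+\rho)}\ge|z|^2. \tag{A.1}
$$
We use $\partial_a\Phi_2=\phi(a)\Phi\big((b-\rho a)/\sqrt{1-\rho^2}\big)$ and $\partial_\rho\Phi_2=\phi_2$ (Plackett, 1954). As $\rho$ varies, $\Phi_2(z;\rho)$ ranges over an interval of length $\Phi(-|z|)\le e^{-|z|^2/2}$.

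For $\theta\in(0,\pi)$, put $k(z,\theta):=e^{-Q(z,\cos\theta)/2}/(2\pi)$. Then
$$
-\partial_\theta\Phi_2(z;\cos\theta)=k(z,\theta),\qquad Q(z,\cos\theta)=\frac{(a-b)^2}{4\sin^2(\theta/2)}+\frac{(a+b)^2}{4\cos^2(\theta/2)}. \tag{A.2}
$$

We rely on three standard facts.

**Two-point bound** (Tsybakov, 2009, Chapter 2). Suppose that two laws of the data are at total variation distance at most $v$, and that a real parameter differs between them by at least $2s$. For any estimator, the two probabilities of an error of at least $s$ sum to at least $1-v$. The larger expected absolute error is at least $s(1-v)$.

**Maximal inequality** (Chernozhukov, Chetverikov and Kato, 2014, Corollary 5.1). Let $\mathcal G$ be a VC-subgraph class of functions bounded by one, with $\sup_{\mathcal G}\mathrm Eg^2\le s\le1$. Then
$$
\mathrm E\sup_{g\in\mathcal G}|(\mathbb E_n-\mathrm E)g|\le C\Big\{\sqrt{s\log(e/s)/n}+\log(e/s)/n\Big\}, \tag{A.3}
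$$
where $C$ depends only on the VC index.

**Definable families.** The real field expanded by all Pfaffian functions is o-minimal (Wilkie, 1999). A family of sets definable in an o-minimal structure has finite VC dimension (Laskowski, 1992). The function $\Phi_2(a,b;\tanh t)$ is Pfaffian on $\mathbb R^3$, because its derivatives in $a$ and $t$ are
$$
\phi(a)\Phi(b\cosh t-a\sinh t)\qquad\text{and}\qquad \phi(a)\phi(b\cosh t-a\sinh t)/\cosh t,
$$
and the derivative in $b$ is symmetric. Each class to which we apply (A.3) is contained in a family built from this function, $\Phi$, $\exp$, algebraic operations and inequalities, with finitely many real parameters. It is therefore VC-subgraph. These families are Borel in their parameters, and definable choice provides a measurable selection in Algorithm 1.

The following lemma supplies valid perturbations of the local correlation.

**Lemma A.1 (Valid Local Correlations).** *Let $t:\mathbb R^2\to\mathbb R$ be twice continuously differentiable, with*
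$$
(1+|z|)(|t_a|+|t_b|)+|t_{ab}|\le1/10.
$$
*Then $G(z):=\Phi_2(z;\tanh t(z))$ is a distribution function with standard normal marginals.*

*Proof.* Put $\rho=\tanh t$. We have $\rho_a=(1-\rho^2)t_a$, $\partial_a\phi_2=-\phi_2\,(a-\rho b)/(1-\rho^2)$ and $\partial_\rho\phi_2=\partial_a\partial_b\phi_2$. Differentiating twice gives
$$
\frac{G_{ab}}{\phi_2(z;\rho)}=\big[1-(a-\rho b)t_b\big]\big[1-(b-\rho a)t_a\big]+(1-\rho^2)(t_{ab}-\rho\,t_at_b).
$$
The product is at least $0.8$ and the last term is at least $-0.11$. Hence $G_{ab}>0$. Since $G$ lies between the Fréchet bounds, it has the required limits and marginals. ∎

We apply the lemma under Assumption 5.2. Fix a smooth $\psi:\mathbb R^2\to[0,1]$ supported in $[-1,1]^2$, with $\psi(0)=1$. Suppose that the square $o+[-1,1]^2$ lies in the interior of a corner, and set
$$
\delta^0_{yw}=\big\{t_0+\epsilon\,\psi((y,w)-o)\big\}e_1. \tag{A.4}
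$$
For each $x$, the map $(y,w)\mapsto z^0$ is coordinatewise nondecreasing. On the corner it is affine, with fixed positive slopes and bounded intercepts. Hence the braces in (A.4) equal $t_x(z^0)$ for a shifted and rescaled bump $t_x$.

Lemma A.1 applies to every $t_x$ if $|\epsilon|(1+|o|)\le c_1$, where $c_1>0$ does not depend on $t_0$. Thus (A.4) defines a BDR law with the given design. The same holds for a sum of such bumps on disjoint squares. Using $z^1$ in place of $z^0$, and decreasing $c_1$ if necessary, shows that $F^{1100}$ is also a distribution function.

Adding a bump changes the conditional law only inside its square. The total variation distance per observation is therefore at most the probability of that square before the bump is added. In these constructions we set $\delta^1=0$.

Finally, every design satisfies
$$
\mathcal R_n(r)\ge cn^{-1/2}. \tag{A.5}
$$
To see this, hold group 0 fixed and give group 1 the constant correlation $0$ or $n^{-1/2}$. The Kullback–Leibler divergence between the samples is at most $-\frac n2\log(1-1/n)\le1$. The change increases $S$ everywhere, and by at least $cn^{-1/2}$ on $[0,1]^2$. Pinsker's inequality and the two-point bound give (A.5). They give the same bound for $\bar S$ under Assumption 5.2, and for $\mathcal R^\Psi_n$ when $X=1$.

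### A.2. Proof of Proposition 2.1

Let $b_\pm$ be the index of $W$ at $\pm K$. For $y\le-K$ with index $a$, the conditional probability of $\{Y\le y,\ -K<W\le K\}$ is
$$
\int_{-\infty}^a\phi(s)\left[\Phi\left(\frac{b_+-\rho_{-+}s}{\sqrt{1-\rho_{-+}^2}}\right)-\Phi\left(\frac{b_--\rho_{--}s}{\sqrt{1-\rho_{--}^2}}\right)\right]ds.
$$
If $\rho_{--}>\rho_{-+}$, the integrand is negative for all sufficiently negative $s$. This is impossible, because $a\to-\infty$ as $y\to-\infty$. The other three inequalities follow by exchanging the outcomes and by reversing both signs. ∎

### A.3. Proof of Lemma 5.1

**Step 1 (Criterion at the truth).** Drop $d$, and let $M^*:=\sup_{y,w}M_{yw}(\vartheta_{yw})$. At the true parameter, the functions averaged at level $j$ have mean zero and second moment at most $s_j$. Since $s_j\ge1/(2n)$, (A.3) bounds the expected supremum of their averages by $C(j+1)\sqrt{s_j/n}$. Therefore
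$$
\mathrm EM^*\le C\sum_{j\ge0}(j+1)^{-2}\le C.
$$

**Step 2 (Part (i)).** Let $p$ and $\hat p$ be the true and fitted probabilities of a given cell, as functions of $x$. The set $\{\hat p<p\le s_j\}$ belongs to $\mathcal A$, and both truncation indicators equal one on it. Subtracting the two moment conditions gives
$$
\mathbb E_n\big[(p-\hat p)1\{\hat p<p\le s_j\}\big]\le(2M^*+1)\omega_j.
$$
The same bound holds with $p$ and $\hat p$ exchanged. Now use $|p^\gamma-\hat p^\gamma|\le(p\vee\hat p)^{\gamma-1}|p-\hat p|$, and split according to the dyadic size of $p\vee\hat p$. This yields
$$
\mathbb E_n|p^\gamma-\hat p^\gamma|\le s_J^\gamma+2(2M^*+1)\sum_{j<J}s_{j+1}^{\gamma-1}\omega_j
\le n^{-\gamma}+\frac{C(M^*+1)}{\sqrt n}\sum_{j<J}(j+1)^3s_j^{\gamma-1/2}.
$$
The right side does not depend on $(y,w)$. Taking expectations proves (i).

**Step 3 (Part (ii)).** Apply (A.3) with $s=1$, after rescaling, to the functions $x\mapsto\Phi_2(x'\mu,x'\nu;\tanh x'\delta)$ and to the $\Delta_1$ distances between two model tables. For these functions, empirical and population means can be exchanged at an expected uniform cost of $Cn^{-1/2}$.

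The bounded density ratio and (i) then give
$$
\mathrm E\sup_{y,w}\mathbb E^0_n\Delta^1_1\le C\,\mathrm E\sup_{y,w}\mathbb E^1_n\Delta^1_1+Cn^{-1/2}\le Cn^{-1/2}.
$$
This proves the claims for $F^{1111}$, $F^{1110}$ and $F^{0000}$. A copula is 1-Lipschitz in each argument, so replacing $\hat z^1$ by $z^1$ in $\hat F^{1100}$ costs at most $2\,\mathbb E^0_n\Delta^1_1$. The bound for $\hat S$ follows. ∎

### A.4. Proof of Lemma 5.2

Write $\Delta:=\Delta_\gamma(p,\tilde p)$ and $H(z):=\Phi_2(z;[\tilde\rho]_r)-\Phi_2(z;[\rho]_r)$.

**Step 1 (Bounds on $H$).** We have
$$
|H(z)|,\ |\partial_aH(z)|,\ |\partial_bH(z)|\ \le\ e^{-|z|^2/2}. \tag{A.6}
$$
The first bound is the length of the range of $\Phi_2(z;\cdot)$. If $|a|\ge|b|$, then $|\partial_aH|\le\phi(a)$. If $|b|>|a|$, then $b-ta$ has the sign of $b$ for every $|t|<1$. By (A.1), $\partial_a\Phi_2(z;t)$ is then within $\frac12e^{-|z|^2/2}$ of $\phi(a)1\{b>0\}$. The bound on $\partial_bH$ is symmetric.

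**Step 2 (Reduction to nearby marginals).** Let $m:=\Phi(-|z^0|)$, the smallest marginal probability of $p$. Since $\gamma\ell<1$, the first hypothesis gives
$$
e^{-|z^1|^2/2}\le Cm^\gamma. \tag{A.7}
$$
Put $\eta:=\Delta/m^\gamma$. If $\eta>1/2$, the lemma follows from (A.6) and (A.7). Assume that $\eta\le1/2$.

Each marginal probability $q$ is a sum of two cells. The triangle inequality in $\ell^{1/\gamma}$ gives $|q^\gamma-\tilde q^\gamma|\le\Delta$, and so $|\log(\tilde q/q)|\le2\eta/\gamma$. The log-odds of $\Phi$ has derivative at least $2\phi(0)>1/2$. Hence $|\tilde z-z^0|\le8\eta/\gamma$.

Consider the tables $p(s):=(1-s)p+s\tilde p$ for $s\in[0,1]$. Their Gaussian parameters $(z_s,\rho_s)$ are smooth in $s$. Their marginals are monotone in $s$, so $|z_s-z^0|\le8\eta/\gamma$.

**Step 3 (Moving the target outward).** Obtain $z^*$ from $z^1$ by moving both $a^1-b^1$ and $a^1+b^1$ away from zero by $N\eta$, for a constant $N$ chosen below. Since $|z|=(|a-b|+|a+b|)/2$, the segment from $z^1$ to $z^*$ lies in $\{|z|\ge|z^1|\}$. By (A.6) and (A.7),
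$$
|H(z^*)-H(z^1)|\le CN\eta\,m^\gamma=CN\Delta.
$$
By (A.1),
$$
Q(z^*,t)\ge Q(z^1,t)+N^2\eta^2/(1-t^2).
$$
As $\sqrt{Q(\cdot,t)}$ is a norm and $\gamma\ell<1$, we also have
$$
Q(z_s,t)\le(\gamma\ell)^{-1}Q(z^0,t)+C\eta^2/(1-t^2).
$$
For $N$ large enough, the second hypothesis therefore gives
$$
\gamma\,Q(z_s,t)\le Q(z^*,t)+B\qquad\text{for all }s\in[0,1]\text{ and }|t|<r. \tag{A.8}
$$

**Step 4 (A differential inequality).** Fix $s$, and write $(a,b)=z_s$, $t=\rho_s$ and $Q=Q(z_s,t)$. Let dots denote derivatives in $s$. We claim that
$$
e^{(1-\gamma)Q/2}\,\phi_2(z_s;t)\,|\dot\rho_s|\le3\sum_cp_c(s)^{\gamma-1}|\dot p_c|. \tag{A.9}
$$
Both sides are unchanged when rows or columns are exchanged. One exchange reverses the sign of $a-tb$ and preserves $b-ta$, and the other does the opposite. We may therefore assume that both quantities are nonpositive.

Let $u=\Phi(a)$ and $v=\Phi(b)$. Differentiating $p_{11}(s)=\Phi_2(z_s;\rho_s)$ gives
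$$
\phi_2(z_s;t)\dot\rho_s=\dot p_{11}-A_u\dot u-A_v\dot v,\qquad
A_u:=\Phi\Big(\frac{b-ta}{\sqrt{1-t^2}}\Big),\quad A_v:=\Phi\Big(\frac{a-tb}{\sqrt{1-t^2}}\Big).
$$
Let $\Sigma$ be the correlation matrix with parameter $t$. Since $\Sigma^{-1}z_s\le0$ coordinatewise, the quadrant $\{\xi\le z_s\}$ lies in the half-plane $\{z_s'\Sigma^{-1}\xi\ge Q\}$. Thus $p_{11}(s)\le e^{-Q/2}$, and
$$
e^{(1-\gamma)Q/2}|\dot p_{11}|\le p_{11}(s)^{\gamma-1}|\dot p_{11}|.
$$
By (A.1), $A_u\min\{u,1-u\}\le e^{-Q/2}$. Using also $A_u\le A_u^{1-\gamma}$, we obtain
$$
e^{(1-\gamma)Q/2}A_u|\dot u|\le\min\{u,1-u\}^{\gamma-1}|\dot u|\le\sum_cp_c(s)^{\gamma-1}|\dot p_c|.
$$
The last inequality holds because the minimum is a sum of two cells. The term in $v$ is treated identically, which proves (A.9).

**Step 5 (Integration).** The function $s\mapsto\Phi_2(z^*;[\rho_s]_r)$ is Lipschitz. Its derivative vanishes almost everywhere on $\{|\rho_s|\ge r\}$. Elsewhere, (A.8) bounds its absolute value by $e^{B/2}$ times the left side of (A.9). Each $p_c(s)$ is monotone, so integration gives $|H(z^*)|\le3e^{B/2}\Delta/\gamma$. Together with Step 3, this proves the lemma. ∎

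### A.5. Proof of Theorem 5.1 and Corollary 5.1

**Step 1 (The eigenvalue).** Let $\kappa_1,\kappa_2>0$. The maximum over $(a,b)\ne0$ of
$$
Q((\kappa_1a,\kappa_2b),\rho)\,/\,Q((a,b),\rho)
$$
is the largest root of $(\lambda-\kappa_1^2)(\lambda-\kappa_2^2)=\rho^2(\lambda-\kappa_1\kappa_2)^2$. This equation is equivalent to
$$
(1-\rho^2)(\lambda-\kappa_1\kappa_2)^2=\lambda(\kappa_1-\kappa_2)^2.
$$
Its largest root is the square in (5.1) with $r=|\rho|$, and it is nondecreasing in $|\rho|$.

Put $A^d:=\operatorname{diag}(\alpha^d_{Y\sigma},\alpha^d_{W\tau})$. On the quadrant $\{\sigma y\ge0,\tau w\ge0\}$, Assumption 5.2 and monotonicity of the indexes give
$$
z^d=A^d(y,w)'+O(1)\qquad\text{uniformly in }(y,w,x). \tag{A.10}
$$

**Step 2 (Upper bound).** By Step 1, the hypotheses of Lemma 5.2 hold for every $\ell>\max\{1,\lambda(r)\}$, with $B$ independent of $(y,w,x)$. For $\gamma<1/\ell$, the two lemmas of Section 5 give
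$$
\mathrm E\|\hat S-S\|\le Cn^{-1/2}+C\,\mathrm E\sup_{y,w}\mathbb E^0_n\Delta^0_\gamma.
$$
If $\lambda(r)<2$, take $\gamma>1/2$. Otherwise let $\gamma$ increase to $1/\lambda(r)$. Lemma 5.1(i) gives the upper bounds.

**Step 3 (Lower bound).** Fix $\beta>1/\lambda(r)$ and a corner attaining the maximum in (5.1). Reversing one coordinate and the sign of $\rho$ leaves both quadratic forms unchanged. By continuity, there are therefore $|\rho_0|<r$ and a direction $\xi$ with $\sigma\xi_1>0$ and $\tau\xi_2>0$ such that
$$
q_1/q_0<\beta,\qquad\text{where } q_d:=Q(A^d\xi,\rho_0).
$$
Choose $\epsilon_0>0$ with $(1+\epsilon_0)q_1/q_0<\beta$, and define $T_n$ by $q_0T_n^2/2=(1+\epsilon_0)\log n$.

Use (A.4) with $\tanh t_0=\rho_0$, $o=T_n\xi$ and $\epsilon\in\{0,e^{-T_n}\}$. Both laws are in $\mathcal P(r)$ for large $n$. By (A.10), the probability of the square is at most
$$
\exp(-q_0T_n^2/2+CT_n)=o(1/n).
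$$
The total variation distance between the two samples thus tends to zero.

On the square, $Q(z^1,\rho)=q_1T_n^2+O(T_n)$ for every $\rho$ between the two local correlations. The bump increases $F^{1100}$ everywhere, because $\psi\ge0$. On a neighborhood of $o$ of fixed size, the increase is at least
$$
\exp(-q_1T_n^2/2-CT_n)=n^{-(1+\epsilon_0)q_1/q_0+o(1)}.
$$
Hence both $S(o)$ and $\bar S$ change by more than $2n^{-\beta}$ for large $n$. The two-point bound and (A.5) complete the proof of (i).

**Step 4 (A fixed law).** Choose $n_1<n_2<\cdots$, with $n_1$ large, so that the squares in Step 3 are disjoint. Include the $j$th bump according to a fair coin, independently over $j$. Every outcome of the coins defines a law in $\mathcal P(r)$ with the properties stated in (ii).

Step 3 applies to the $j$th coin whatever the other coins are. So the probability of an error of at least $n_j^{-\beta}$ at sample size $n_j$, averaged over the coins, is at least $1/2-o(1)$. By the reverse Fatou lemma, the upper limit of this error probability is at least $1/2$ for some outcome of the coins. The argument applies to both $S$ and $\bar S$.

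**Step 5 (Upper bound for $\bar S$).** We have
$$
|S(y,w)|\le\int\Phi(-|z^1|)\,dF^0_X\le Ce^{-c(y^2+w^2)}.
$$
Integrate $\hat S$ over $\{|(y,w)|\le C\sqrt{\log n}\}$, with $C$ large. The resulting error is at most $C\log n\,\|\hat S-S\|+C/n$. ∎

### A.6. Proof of Theorem 5.2

Put $\eta_n:=(\log n)^{-1/2}$.

**Step 1 (Upper bounds).** We use only Assumption 5.1 and the bound $|z^0|\le C(1+|z^1|)$, which follows from (A.10). Let $\mathcal I$ be the interval between $\arccos\rho^0$ and $\arccos\hat\rho^0$. By (A.2) and the Lipschitz property of copulas,
$$
\int_{\mathcal I}k(z^0,\theta)\,d\theta=|\Phi_2(z^0;\hat\rho^0)-\Phi_2(z^0;\rho^0)|\le3\Delta^0_1.
$$
Where $Q(z^0,\cos\theta)\le\frac12\log n$, we have $k(z^1,\theta)\le n^{1/4}k(z^0,\theta)$. Therefore
$$
|\Phi_2(z^1;\hat\rho^0)-\Phi_2(z^1;\rho^0)|\le3n^{1/4}\Delta^0_1+\int_0^\pi k(z^1,\theta)\,1\{Q(z^0,\cos\theta)>\tfrac12\log n\}\,d\theta.
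$$
By Lemma 5.1(i), the first term contributes $O(n^{-1/4})$ to the risk.

For $\theta\le\pi/2$, the indicator vanishes unless $\theta\le\theta_*:=C(1+|z^1|)\eta_n$. For such $\theta$,
$$
Q(z^1,\cos\theta)\ge\max\{|z^1|^2,\ (a^1-b^1)^2/\theta_*^2\}.
$$
This half of the integral is therefore at most
$$
\theta_*\exp\Big(-\frac{|z^1|^2}4-\frac{(a^1-b^1)^2}{4\theta_*^2}\Big)\le C\eta_n\exp\big(-c|a^1-b^1|/\eta_n\big),
$$
where we used the arithmetic–geometric mean inequality. The other half has the same bound with $a^1+b^1$ in place of $a^1-b^1$. Lemma 5.1(ii) now gives the rate $\eta_n$.

Under the density condition, the exponential factors have mean $O(\eta_n)$. By (A.3), their sample means are uniformly within $O(n^{-1/2})$ of their means, in expectation. This gives the rate $\eta_n^2$.

**Step 2 (Lower bounds).** Some corner has $\kappa_{Y\sigma}\ne\kappa_{W\tau}$. Put $\varsigma:=\sigma\tau$. On this corner,
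$$
a^1-\varsigma b^1=\alpha^1_{Y\sigma}y-\varsigma\alpha^1_{W\tau}w+V(x)
$$
for a bounded function $V$. There is a bounded sequence $v_n$ such that
$$
\pi_n:=F^0_X\{|V-v_n|\le\eta_n\}\ge c\eta_n.
$$
If $F^0_X$ has an atom, we can arrange that $\pi_n\ge c$. Take
$$
o:=\big((T\sigma-v_n)/\alpha^1_{Y\sigma},\ T\tau/\alpha^1_{W\tau}\big).
$$
At $o$ we have $a^1-\varsigma b^1=V(x)-v_n$. Throughout the square around $o$,
$$
a^0-\varsigma b^0=T\sigma(\kappa_{Y\sigma}-\kappa_{W\tau})+O(1).
$$
Fix $T$ so large that the square is inside the corner and $|a^0-\varsigma b^0|\ge4$ on it, for all $x$ and $n$.

Use (A.4) with $\tanh t_0=\varsigma(1-\eta_n^2)$ and $\epsilon\in\{0,-\varsigma\epsilon_1\}$, where $\epsilon_1>0$ is a small constant. When $\epsilon=0$, the variable $X'\mu^0_Y-\varsigma X'\nu^0_W$ is conditionally $N(0,2/\log n)$. The square then has probability at most $n^{-4}$, so the two samples are asymptotically indistinguishable.

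At $o$, the bump moves $1-|\rho^0|$ from $\eta_n^2$ to $(e^{2\epsilon_1}+o(1))\eta_n^2$. On this range, (A.1) gives $\phi_2(z^1;\rho)\ge c/\eta_n$ whenever $|V(x)-v_n|\le\eta_n$. The change in $\Phi_2(z^1;\rho^0)$ has the same sign for all $x$. Hence $S(o)$ changes by at least $c\pi_n\eta_n$. The two-point bound gives both lower bounds. ∎

### A.7. Proof of Theorem 5.3

By (A.2),
$$
D_-(z,\theta):=\int_0^\theta k(z,t)\,dt=\min\{p_{10},p_{01}\},\qquad
D_+(z,\theta):=\int_\theta^\pi k(z,t)\,dt=\min\{p_{11},p_{00}\},
$$
where $p$ is the table with parameters $(z,\cos\theta)$. The cell attaining each minimum is determined by $z$. For fixed $z$, as $\theta\to0$, (A.2) also gives
$$
\log D_-(z,\theta)\sim-\frac{(a-b)^2}{2\theta^2}\ \text{ if }a\ne b,\qquad
D_-(z,\theta)\sim\frac{\theta\,e^{-a^2/2}}{2\pi}\ \text{ if }a=b. \tag{A.11}
$$

**Step 1 (Lower bounds).** Give group 0 the copula $(1-\epsilon)\min\{u,v\}+\epsilon uv$, with $0<\epsilon<1$. Fix thresholds with $a^0\ne b^0$. The smaller discordant cell is a constant multiple of $\epsilon$. By (A.11), the local angle satisfies
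$$
\theta(\epsilon)\sim|a^0-b^0|\big/\sqrt{2\log(1/\epsilon)}\qquad\text{as }\epsilon\to0.
$$
Compare $\epsilon_n=1/(n\log n)$ with a smaller $\epsilon$, and let $\epsilon\to0$. The samples are within $1/\log n$ in total variation, so
$$
\mathcal R_n(1)\ge\tfrac12(1-1/\log n)\,D_-(z^1,\theta(\epsilon_n)). \tag{A.12}
$$
With $a^1=b^1=s$, the right side is asymptotic to
$$
\frac{|h_Y(s)-h_W(s)|\,e^{-s^2/2}}{4\pi\sqrt{2\log n}}.
$$
Replacing $W$ by $-W$ gives the other term in $\Gamma$. Taking the supremum over $s$ proves the lower bound in (i).

If $\Gamma=0$, then $h_Y=h_W=:h$ is odd. With $a^1\ne b^1$, (A.11) and (A.12) give
$$
\mathcal R_n(1)\ge n^{-(a^1-b^1)^2/(h(a^1)-h(b^1))^2-o(1)}.
$$
Optimizing over $(a^1,b^1)$ and using (A.5) proves the lower bounds in (ii).

**Step 2 (Upper bound in (ii)).** The case $L=\infty$ is trivial. Otherwise, oddness gives $|a^0\pm b^0|\le L|a^1\pm b^1|$. By (A.1), Lemma 5.2 applies with $r=1$, $B=0$ and $\ell=\max\{1,L^2\}$. Conclude as in Step 2 of Section A.5.

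**Step 3 (An estimator for (i)).** Estimate $F^{1110}=F^{1111}$ by the empirical distribution function. It remains to estimate $F^{1100}$.

Let $\mathrm P_n$ be the empirical law of group 0. For quadrants $A$ with $s_{j+1}<\mathrm P(A)\le s_j$ and $j<J$, use
$$
|\sqrt{\mathrm P_nA}-\sqrt{\mathrm PA}|\le|\mathrm P_nA-\mathrm PA|/\sqrt{s_{j+1}}.
$$
For $\mathrm P(A)\le s_J$, use the bound $|\mathrm P_nA-\mathrm PA|^{1/2}$. Summing (A.3) over $j$ gives
$$
\mathrm E\sup_A|\sqrt{\mathrm P_nA}-\sqrt{\mathrm PA}|\le Cn^{-1/2}\log^2n.
$$
Thus the supremum is at most $\varepsilon_n:=n^{-1/2}\log^3n$, except with probability $O(1/\log n)$.

Let $\hat D_\pm$ be the empirical frequencies of the two cells that define $D_\pm(z^0,\cdot)$. Let $\mathcal C$ be the interval of angles $\theta$ for which
$$
\big|\sqrt{D_\pm(z^0,\theta)}-\sqrt{\hat D_\pm}\big|\le\varepsilon_n\quad\text{for both signs.}
$$
Estimate $F^{1100}(y,w)$ by the midpoint of $\{\Phi_2(z^1;\cos\theta):\theta\in\mathcal C\}$, or by zero if $\mathcal C$ is empty. Except with probability $O(1/\log n)$, the error at every pair of thresholds is at most $\frac12\int_{\mathcal C}k(z^1,\theta)\,d\theta$.

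**Step 4 (The constant).** If $|z^1|^2>2\log\log n$, the last integral is at most $1/\log n$. Assume otherwise, so that $|z^0|=O(\sqrt{\log\log n})$.

The function $Q(z^0,\cos\theta)$ is convex in $\theta$, so $k(z^0,\cdot)$ is unimodal. Hence $\min\{D_-,D_+\}\le\pi k$, and at $z^0$,
$$
\partial_\theta\big(\sqrt{D_-}-\sqrt{D_+}\big)\ge\tfrac12\sqrt{k/\pi}=c\,e^{-Q(z^0,\cos\theta)/4}.
$$
The increasing function $\sqrt{D_-}-\sqrt{D_+}$ varies by at most $4\varepsilon_n$ on $\mathcal C$. Put $q_n:=2\log n-16\log\log n$. The part of $\mathcal C$ where $Q(z^0,\cos\theta)\le q_n$ then has length at most
$$
Ce^{q_n/4}\varepsilon_n=C/\log n.
$$
By (A.2), the remaining angles lie in $[0,t_-]\cup[\pi-t_+,\pi]$, where, uniformly,
$$
t_\pm=(1+o(1))\,|a^0\pm b^0|/\sqrt{2\log n}=o(1).
$$
For large $n$, the interval $\mathcal C$ meets at most one of these two pieces. For the first piece, there is a sequence $\bar t_n\to0$, independent of the thresholds, such that
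$$
\int_0^{t_-}k(z^1,\theta)\,d\theta\le\frac{1+o(1)}{2\pi\sqrt{2\log n}}\ \sup_{a,b}|h_Y(a)-h_W(b)|\exp\Big(-\frac{(a+b)^2}8-\frac{(a-b)^2}{2\bar t_n^2}\Big).
$$
By continuity and linear growth, the supremum converges to $\sup_s|h_Y(s)-h_W(s)|e^{-s^2/2}\le\Gamma$. The second piece is symmetric. The risk is therefore at most
$$
(1+o(1))\,\frac{\Gamma}{4\pi\sqrt{2\log n}}+O(1/\log n).
$$
Step 1 of Section A.6 shows that Algorithm 1 attains the same order. ∎

### A.8. Proof of Theorem 5.4

**Step 1 (Lower bound).** In view of (A.5), it suffices to obtain $n^{-1/\bar\kappa^2-o(1)}$. Suppose that $\bar\kappa$ is attained in the lower tail of $Y$. The other three cases are analogous.

Choose $y$ with $u:=F^0_Y(y)=1/(4n)$, so that $F^1_Y(y)=n^{-1/\bar\kappa^2+o(1)}$. Choose $w$ with $F^1_W(w)=1/2$, and put $v:=F^0_W(w)$. Define
$$
f_q(s):=1\{s\le q\}-\frac q{1-q}1\{s>q\}.
$$
For large $n$ and $-1<A<(1-v)/v$, the function $1+Af_u(s)f_v(t)$ is a positive copula density. Any two of these densities are within $2u$ in total variation, so the samples are within $1/2$.

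The value of the copula at $(u,v)$ is $uv(1+A)$, which ranges over the whole Fréchet interval $(0,u)$. The local parameter therefore ranges over $(-1,1)$. Consequently, $F^{1100}(y,w)$ ranges over an interval of length $F^1_Y(y)$. The two-point bound proves (i).

**Step 2 (Upper bound).** The proof of Lemma 5.1 used only definability of the cell probabilities and the Lipschitz property of copulas. It thus applies to the Fréchet mixture, which we write as
$$
\Psi_t(u,v)=uv+t_+G_+-t_-G_-,
$$
with
$$
G_+:=\min\{u(1-v),v(1-u)\},\qquad G_-:=\min\{uv,(1-u)(1-v)\}.
$$
Fix $\gamma<\min\{1,1/\bar\kappa^2\}$. By (A.10), each marginal probability of group 1 is at most $C$ times the $\gamma$th power of the corresponding probability of group 0. Hence $G^1_\pm\le C(G^0_\pm)^\gamma$.

For the true table of group 0, put
$$
g:=(G^0_+)^\gamma,\qquad m:=\min\{p_{10},p_{01},G^0_+\}^\gamma.
$$
Then $(1-t_+)^\gamma=m/g$. Let hats denote the same quantities for the fitted table. Since $\hat m\le\hat g$,
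$$
G^1_+|\hat t_+-t_+|\le\frac{Cg}\gamma\Big|\frac mg-\frac{\hat m}{\hat g}\Big|\le\frac C\gamma\big(|m-\hat m|+|g-\hat g|\big)\le C\Delta^0_\gamma.
$$
The last step uses $|q^\gamma-\hat q^\gamma|\le\Delta^0_\gamma$ for every cell or marginal probability $q$. The same bound holds for $G^1_-|\hat t_--t_-|$, with $p_{11},p_{00}$ in place of $p_{10},p_{01}$.

Now apply Lemma 5.1. Take $\gamma>1/2$ if $\bar\kappa^2<2$, and let $\gamma$ increase to $1/\bar\kappa^2$ otherwise. ∎
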